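# Query Answers over Fuzzy Ontologies as Functions of the Number of Truth Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy ontology can be interpreted over finite chains of truth degrees of any length. We determine exactly how the answer to a fixed query over a fixed ontology can depend on the Łukasiewicz chain $\{0,\frac1n,\dots,1\}$. We work in $\mathcal{SRIQ}$, with regular role inclusions, ungraded symmetry, and no universal role. The best entailment degrees of fuzzy conjunctive queries (CQs) are precisely the functions $f(n)$ that take values in the chain, are antitone under divisibility, and are computable in time $n^{O(1)}$. All of them already occur in $\mathcal{ALC}$. Threshold CQs form a strict hierarchy. With up to $k\ge2$ atoms on non-simple roles having thresholds below 1, they define precisely the divisor-closed sets decidable in time $2^{O(n^{k-1})}$, already in $\mathcal{SHI}$. Measured in the size of the chain, threshold CQs are therefore exponentially harder than fuzzy CQs.

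## 1 Introduction

Fuzzy Description Logics (DLs) describe vague notions by letting objects belong to concepts to some degree. Under the Łukasiewicz semantics on $[0,1]$, reasoning with general concept inclusions is undecidable [3, 9]. One therefore often uses a finite chain $\text{Ł}_n=\{0,\frac1n,\dots,1\}$. The application rarely dictates $n$, but the choice affects the answers. For example, the axiom
$$\neg\mathsf{Busy}\sqsubseteq\mathsf{Busy}$$
entails $\mathsf{Busy}(a)$ with best degree $\lceil n/2\rceil/n$.

Borgwardt, Mailis, Peñaloza, and Turhan [4] study two kinds of conjunctive queries (CQs) over such ontologies. A *threshold CQ* places a lower bound on each atom, whereas a *fuzzy CQ* combines the degrees of all its atoms by the t-norm. They answer both by *crispification*, a translation into a classical ontology of size quadratic in $n$. Since classical query entailment takes at least exponential time, the resulting bounds are at least exponential in $n$. Their experiments use one TBox with 3, 7, and 11 degrees and randomly graded data, and yield fewer answers over the longer chains.

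This suggests a question that, to our knowledge, has not been asked. *If the ontology and the query are fixed and only $n$ varies, which functions of $n$ can the answer be?* For a fuzzy CQ, we call the map from $n$ to the best entailment degree its *profile*. For a threshold CQ, we call the set of all $n$ for which it is entailed its *spectrum*.

We answer the question for $\mathcal{SRIQ}$ with regular role inclusions, ungraded symmetry, and no universal role. Our contributions are as follows.

- For a fixed ontology and a fixed fuzzy CQ, we compute the best entailment degree in time polynomial in the size of the chain, for every finite t-norm (Theorem 5).
- We show that the profiles are exactly the functions $f$ computable in time $n^{O(1)}$ such that $f(n)\in\text{Ł}_n$, and $f(n)\le f(m)$ whenever $m$ divides $n$. Each is the profile of a single atom over an $\mathcal{ALC}$ ontology that mentions no degrees (Theorem 9).
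- We classify threshold CQs by their *rank*, the number of atoms that have a non-simple role and a threshold below 1. For $k\ge2$, the spectra of rank at most $k$ are exactly the divisor-closed sets decidable in time $2^{O(n^{k-1})}$. For $k\le1$, the same holds with time $n^{O(1)}$ (Theorem 13).
- We deduce unconditional exponential lower bounds for fixed threshold CQs over fixed $\mathcal{SHI}$ ontologies (Corollary 14).

In [4], fuzzy CQs are the more expensive kind, because their translation is exponential in the number of atoms. With respect to the chain, the order is reversed. An exponential dependence on $n$ can be avoided for fuzzy CQs, but not for threshold CQs.

Section 2 fixes the definitions, and Section 3 proves the upper bounds. Sections 4 and 5 characterize profiles and spectra, respectively. Section 6 discusses earlier work, and Section 7 concludes. Two model-theoretic lemmas are proved in the appendix.

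## 2 Preliminaries

We use the semantics of [4], but keep the syntax independent of the chain.

### 2.1 Finite Chains

A *chain* $\mathscr C$ is a set $\{0,\frac1n,\dots,1\}$, $n\ge1$, with a *t-norm* $\otimes$, that is, an associative, commutative, monotone operation with unit 1. We put
$$x\Rightarrow y=\max\{z\mid x\otimes z\le y\},\qquad \ominus x=x\Rightarrow0,\qquad x\oplus y=1-((1-x)\otimes(1-y)).$$
The Łukasiewicz chain $\text{Ł}_n$ has $x\otimes y=\max(0,x+y-1)$, and hence $\ominus x=1-x$. All running times are deterministic and are measured in $n$, so that numbers can be thought of as given in unary.

### 2.2 The Fuzzy DL $\mathscr C$-$\mathcal{SRIQ}$

An interpretation $\mathcal I$ over $\mathscr C$ maps individual names to elements of a nonempty domain. It maps concept names and role names to unary and binary $\mathscr C$-valued functions on this domain. A *role* is a role name $r$ or its inverse $r^-$, where $r^-(x,y)=r(y,x)$. We omit the superscript $\mathcal I$ when it is clear.

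The constructors $\top,\bot,\sqcap,\sqcup,\neg$ are interpreted by $1,0,\otimes,\oplus,\ominus$, and
$$\begin{aligned}
(\exists r.C)(x)&=\max_y\, r(x,y)\otimes C(y), &(\exists r.\mathrm{Self})(x)&=r(x,x),\\
(\forall r.C)(x)&=\min_y\, r(x,y)\Rightarrow C(y), &({\ge}j\,r.C)(x)&=\max_{y_1,\dots,y_j\text{ distinct}}\ \min_i\, r(x,y_i)\otimes C(y_i).
\end{aligned}$$
Here $j\ge1$, and an empty maximum is 0. The concept ${\le}j\,r.C$ abbreviates $\neg({\ge}(j+1)\,r.C)$.

An *ontology* $\mathcal O$ is a finite set of axioms of the following kinds, where $d\in[0,1]$ is rational:

- assertions $\langle C(a)\bowtie d\rangle$ and $\langle r(a,b)\bowtie d\rangle$ with ${\bowtie}\in\{\le,\ge\}$, as well as $a=b$ and $a\ne b$;
- concept inclusions $\langle C\sqsubseteq D\ge d\rangle$, requiring $(C(x)\Rightarrow D(x))\ge d$ for all $x$;
- role inclusions $\langle r_1\dots r_j\sqsubseteq r\ge d\rangle$, requiring $(r_1(x_0,x_1)\otimes\dots\otimes r_j(x_{j-1},x_j)\Rightarrow r(x_0,x_j))\ge d$ for all $x_0,\dots,x_j$;
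- $\mathrm{ref}(r)$, $\mathrm{irr}(r)$, and $\mathrm{dis}(r,s)$, requiring $r(x,x)=1$, $r(x,x)=0$, and $\min(r(x,y),s(x,y))=0$, respectively.

We omit the bound "$\ge1$", and call $\mathcal O$ *ungraded* if it contains no other bounds. Transitivity, symmetry, and asymmetry are expressed by $rr\sqsubseteq r$, $r^-\sqsubseteq r$, and $\mathrm{dis}(r,r^-)$. Over a given chain, lower bounds can be rounded up, and upper bounds down, to elements of the chain.

We impose the restrictions of [14]. First, there is a strict order $\prec$ on role names such that every role inclusion has a role name $r$ on the right, and

- it is $r^-\sqsubseteq r$, with degree 1, or
- its left side is $rr$, $w$, $rw$, or $wr$, where $w$ is a nonempty word of roles whose names precede $r$.

Second, only simple roles occur in number restrictions, Self, irr, and dis. Inductively, $r$ and $r^-$ are *non-simple* if the left side of some inclusion for $r$ has length at least 2 or contains a non-simple role.

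Throughout, $\mathcal{SRIQ}$ means this language. An $\mathcal{ALC}$ ontology uses only assertions and concept inclusions, without inverses, number restrictions, or Self. In $\mathcal{SHI}$, we also allow inverses, transitivity, and inclusions between single roles.

### 2.3 Conjunctive Queries

An *atom* has the form $A(t)$, $r(t,t')$, or $t\approx t'$, where $A,r$ are names and $t,t'$ are variables or individual names. Equality atoms take only the values 0 and 1. We consider Boolean queries, since answer tuples can be substituted into a query.

A *fuzzy CQ* is a finite set of atoms. Its value in $\mathcal I$ is the maximum, over all assignments of the variables, of the $\otimes$-product of its atoms. Its *best entailment degree* is its minimum value in a model of $\mathcal O$, or 1 if there is no model.

A *threshold CQ* is a finite set of conditions $\alpha\ge d$, with $\alpha$ an atom and $d\in(0,1]$ rational. A *match* is an assignment that satisfies all of them. The query is *entailed* if it has a match in every model.

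**Definition 1 (Profile, Spectrum, Rank).** The *profile* of a fuzzy CQ over $\mathcal O$ maps each $n\ge1$ to its best entailment degree over $\text{Ł}_n$. The *spectrum* of a threshold CQ over $\mathcal O$ is the set of all $n\ge1$ such that it is entailed over $\text{Ł}_n$. Its *rank* is the number of its conditions $r(t,t')\ge d$ with $r$ non-simple and $d<1$.

**Proposition 2.** *Every profile $f$ satisfies $f(n)\le f(m)$ whenever $m\mid n$. Every spectrum is closed under divisors.*

*Proof.* If $m\mid n$, then $\text{Ł}_m$ is a subalgebra of $\text{Ł}_n$. Every model over $\text{Ł}_m$ is thus a model over $\text{Ł}_n$, with the same values. ∎

## 3 Query Entailment with the Chain as Input

Fix an $\mathcal{SRIQ}$ ontology $\mathcal O$ and a query $q$. In this section, *constant* means depending only on $\mathcal O$ and $q$. The input is a chain $\mathscr C$ with $n+1$ elements, given by the table of its t-norm. All degrees are rounded to $\mathscr C$.

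Let $\mathsf R$ contain the roles occurring in $\mathcal O$ or $q$ and their inverses, and let $\mathsf{sub}$ contain all subconcepts occurring there. We may assume that some individual name occurs.

### 3.1 Forest Models

A *role assignment* on a set is a family $e=(e_r)_{r\in\mathsf R}$ of binary $\mathscr C$-valued functions with $e_{r^-}(x,y)=e_r(y,x)$. Let $\bar e$ be the least role assignment above $e$ that satisfies the role inclusions of $\mathcal O$.

We describe $\bar e$ by automata, following [6, 14]. Their letters are the roles and a symbol $[d]$ for each degree $d$ of a role inclusion. A role $s$ denotes $e_s$. The symbol $[d]$ denotes the relation with the (rounded) value $d$ on the diagonal and 0 elsewhere. A word denotes the max-$\otimes$ composition of its letters.

**Lemma 3.** *For each $r\in\mathsf R$ there is a finite automaton $\mathbf A_r$, independent of $\mathscr C$ and $e$, such that $\bar e_r$ is the pointwise maximum of the relations denoted by the words that $\mathbf A_r$ accepts.*

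The proof is in Appendix A.

For a constant $\beta$, a *forest* is a set $F$ of nonempty words over $\{1,\dots,\beta\}$ such that $F\cup\{\varepsilon\}$ is prefix-closed. Its *roots* are its words of length 1. The *neighbourhood* $N(x)$ consists of $x$, its children, and either its parent or, if $x$ is a root, all roots. A neighbour is thus specified by one of constantly many *directions*.

A *labelled forest* has a map from the individual names to the roots, a value $C(x)\in\mathscr C$ for all $C\in\mathsf{sub}$ and $x\in F$, and a role assignment $e$ with $e_r(x,y)=0$ for $y\notin N(x)$. It induces an interpretation $\mathcal I_F$ on $F$, which takes concept names from the labels and roles from $\bar e$. It is *good* if the following hold.

- **(G1)** The labels satisfy the semantic equations of all concept constructors, with roles read from $e$.
- **(G2)** The labels and $e$ satisfy all axioms, except possibly the role inclusions with left sides of length at least 2.
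- **(G3)** For all $x,y\in F$ and all $\exists r.C$, respectively $\forall r.C$, in $\mathsf{sub}$,
$$\bar e_r(x,y)\otimes C(y)\le(\exists r.C)(x),\qquad(\forall r.C)(x)\otimes\bar e_r(x,y)\le C(y).$$
Moreover, $\bar e$ satisfies all assertions $\langle r(a,b)\le d\rangle$ of $\mathcal O$.

**Lemma 4.** *For a suitable constant $\beta$:*

1. *If $F$ is good, then $\mathcal I_F$ is a model of $\mathcal O$, and $\bar e_r=e_r$ for all simple $r$.*
2. *For every model $\mathcal I$ there are a good $F$ and a map from $\mathcal I_F$ to $\mathcal I$ that preserves individuals and does not decrease the values of concept names and role names.*

The proof is in Appendix B. By this lemma, it suffices to search for countermodels of the form $\mathcal I_F$.

### 3.2 The Decision Procedure

Consider trees $F\cup\{\varepsilon\}$ with labels from a finite set $\Lambda$. A condition on such trees is *local* if it only restricts the label of $\varepsilon$ and the tuples formed by the labels of a node and its children, with missing children indicated.

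Satisfiability of a local condition is decided by elimination. We repeatedly delete any label that has no allowed tuple of children among the remaining labels. A tree exists iff some label allowed at $\varepsilon$ survives. As $\beta$ is constant, this takes $|\Lambda|^{O(1)}$ tests of tuples.

**Theorem 5.** *Let an $\mathcal{SRIQ}$ ontology $\mathcal O$ and a query $q$ be fixed, and let the input be an arbitrary chain with $n+1$ elements.*

1. *If $q$ is a fuzzy CQ, its best entailment degree is computable in time $n^{O(1)}$.*
2. *If $q$ is a threshold CQ of rank $k$, entailment is decidable in time $n^{O(1)}$ for $k\le1$, and in time $2^{O(n^{k-1})}$ for $k\ge2$.*

*Proof.* We treat both cases together. Equality atoms must simply hold. Every other atom is either *free*, with a threshold of its own, or belongs to one of $k$ *groups*. The product of the atoms in group $i$ must reach a threshold $d_i>0$.

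A fuzzy CQ forms a single group, and we try all $n$ values of $d_1$. In a threshold CQ, each atom counted by the rank forms a group, and the others are free. We express "$F$ is good and $\mathcal I_F$ has no match" by a local condition with auxiliary labels.

**Goodness.** Each node $x$ stores its individual names, its existing directions, and the values $C(y)$ and $e_r(x,y)$ for $y\in N(x)$. Agreement between these copies is local, and so are (G1) and (G2). Conditions involving several roots are checked at $\varepsilon$.

A transition of $\mathbf A_r$ from $p$ to $p'$ yields *steps* from $(x,p)$ to $(y,p')$. If it reads a role $s$, then $y\in N(x)$ and the step has weight $e_s(x,y)$. If it reads $[d]$, then $y=x$ and the weight is $d$. A *walk from $x$ to $y$* is a sequence of steps from $x$ in the initial state to $y$ in a final state. Its weight is the product of the weights of its steps. By Lemma 3, $\bar e_r(x,y)$ is the maximum weight of such a walk. Removing a cycle does not decrease the weight, so walks need not repeat steps.

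Every requirement in (G3) has the form
$$P(x)\otimes\bar e_s(x,y)\le Q(y)\quad\text{for all }x,y,$$
where $P$ and $Q$ can be read from the labels. For $\exists r.C$, take $s=r^-$. For $\langle s(a,b)\le d\rangle$, let $P$ be the indicator of $a$, and let $Q$ be $d$ at $b$ and 1 elsewhere. Such a requirement holds iff there are values $U_p(x)\in\mathscr C$, for the states $p$ of $\mathbf A_s$, such that

- $U_p\ge P$ for the initial state $p$, and $U_p\le Q$ for all final states $p$;
- $U_{p'}(y)\ge U_p(x)\otimes\omega$ for each step of weight $\omega$ from $(x,p)$ to $(y,p')$.

Sufficiency follows by induction along walks. For necessity, let $U_p(y)$ be the maximum of $P(x)$ times the weight of a sequence of steps from $x$ in the initial state to $(y,p)$. We store these values at each node and its neighbours. Goodness is then local, with $(n+1)^{O(1)}$ labels.

**Matches as markings.** A role atom $r(t,t')$ uses the automaton $\mathbf A_r$, except that for simple $r$ it uses a single transition reading $r$. This is justified by Lemma 4. Consider the following constant set of *marks*:

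- the terms of $q$;
- the concept atoms of $q$;
- the triples consisting of a role atom, a transition of its automaton, and a direction, where transitions reading $[d]$ only get the direction to the node itself.

At a node $x$, the mark $A(t)$ has weight $A(x)$. A triple describes a step leaving $x$ and has the weight of that step.

A *marking* places sets of marks on finitely many nodes. It is *complete* if

- each term $t$ marks exactly one node $\pi(t)$, and $\pi$ satisfies the equality atoms;
- each atom $A(t)$ marks $\pi(t)$;
- for each atom $r(t,t')$, the steps described by its marks contain a walk from $\pi(t)$ to $\pi(t')$.

A marking is *admissible* if individual names mark only their own roots, all directions used exist, and every mark of a free atom has a weight that reaches the atom's threshold. Admissibility is checked node by node. The *vector* of a marking is the element of $\mathscr C^k$ whose $i$-th entry is the product of the weights of all marks belonging to atoms of group $i$.

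We claim that $\mathcal I_F$ has a match iff some complete admissible marking has a vector $\ge\vec d=(d_1,\dots,d_k)$. Given a match, mark its terms, its concept atoms, and an optimal walk without repeated steps for each role atom. This marking is admissible because a product is at most each of its factors, and its vector is $\ge\vec d$.

Conversely, given such a marking, choose for each role atom a marked walk without repeated steps. Omitting the unused marks can only increase the products, so all groups reach their thresholds. A free atom either contributes a single factor or has threshold 1. In both cases, admissibility ensures that it reaches its threshold. This proves the claim.

**Excluding matches.** Completeness depends only on the finite tree formed by the marked nodes and their ancestors, since every node on a marked walk is marked. It is definable in monadic second-order logic by a formula that does not mention $\mathscr C$ or any weights. Such properties of finite trees are recognized by deterministic bottom-up tree automata [21].

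We thus obtain an automaton of constant size, with transition function $\delta$, that accepts exactly the complete markings. We let it assign a special state $z_\emptyset$ to subtrees without marks, including missing subtrees.

Let $M_x(z)\subseteq\mathscr C^k$ be the downward closure of the set of vectors of those admissible markings of the subtree at $x$ that evaluate to the state $z$. For a missing child, this is $\mathscr C^k$ if $z=z_\emptyset$, and empty otherwise. These sets obey two rules:

- $M_x(z_\emptyset)=\mathscr C^k$.
- If $Z$ is an admissible set of marks at $x$ with vector $\vec v$, and $\vec v_i\in M_{xi}(z_i)$ for $1\le i\le\beta$, then
$$\vec v\otimes\vec v_1\otimes\dots\otimes\vec v_\beta\in M_x(\delta(Z,z_1,\dots,z_\beta)).$$

Products are taken componentwise, and only $Z=\emptyset$ is admissible at $\varepsilon$. By induction on the height of a marking, every family of downward closed sets that obeys the rules contains this family. Hence $\mathcal I_F$ has no match iff *some* such family satisfies $\vec d\notin M_\varepsilon(z)$ for all accepting $z$. After we add these sets to the labels, this condition is local.

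**Counting labels.** There are 2 downward closed subsets of $\mathscr C^0$, and $n+2$ of $\mathscr C^1$. A downward closed subset of $\mathscr C^2$ is determined by a lattice path of length $2(n+1)$. Slicing along the other coordinates shows that $\mathscr C^k$ has at most $4^{(n+1)^{k-1}}$ such subsets for $k\ge2$. They can be listed, and the tuple tests performed, in time polynomial in these bounds and $n$. Elimination now gives the stated running times. ∎

**Remark 6.** For the Gödel t-norm $\min$, a product reaches a threshold iff every factor does. All atoms can then be treated as free, and the running time is polynomial for every rank.

## 4 Profiles of Fuzzy Conjunctive Queries

From now on, all chains are Łukasiewicz chains. We show that Proposition 2 and Theorem 5 describe the only restrictions on profiles.

### 4.1 Computing with Truth Degrees

We want to store integers as multiples of $\frac1n$. By the proof of Proposition 2, an ontology cannot exclude models that use a coarser chain. The best we can obtain is therefore a unit $\frac1m$ for some divisor $m$ of $n$.

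A second difficulty is that axioms express only non-strict inequalities, so we cannot directly require the unit to be positive. Instead, we make it the distance between two degrees on opposite sides of an irrational number.

**Definition 7 (Register System).** A *register system* $\mathbf M$ with $\ell$ registers and branching $b$ consists of two Boolean combinations $I(m,\vec x)$ and $P(m,\vec x,\vec x^1,\dots,\vec x^b)$ of linear inequalities with integer coefficients. For $m\ge1$, an *$m$-run* is a map $\rho\colon\{1,\dots,b\}^*\to\{0,\dots,m\}^\ell$ that satisfies $I(m,\rho(\varepsilon))$ and $P(m,\rho(v),\rho(v1),\dots,\rho(vb))$ for all $v$.

A register system can keep a finite control in registers with values 0 and 1. It can also compare, increment, and decrement numbers that have a fixed number of digits, each stored in one register.

**Lemma 8.** *For each register system $\mathbf M$ there is an ungraded $\mathcal{ALC}$ ontology $\mathcal O_{\mathbf M}$, whose names include an individual $a$, roles $r_0,\dots,r_b$, and concepts $K,X_1,\dots,X_\ell$, with the following properties.*

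1. *For every model over $\text{Ł}_n$, there are a divisor $m$ of $n$, an $m$-run $\rho$, and a map $h$ from $\{1,\dots,b\}^*$ to the domain such that $h(\varepsilon)=a$ and, for all $v$, $i$, and $j\ge1$,*
$$r_j(h(v),h(vj))=1,\qquad K(h(v))=1,\qquad X_i(h(v))=\rho_i(v)/m.$$
2. *For every $m$-run $\rho$ there is a model $\mathcal I_\rho$ over $\text{Ł}_m$ with domain $\{0,\dots,b\}^*$, in which $a=\varepsilon$ and $r_j$ is the crisp relation consisting of all pairs $(v,vj)$. On $\{1,\dots,b\}^*$, it has $K=1$ and $X_i=\rho_i/m$. Elsewhere it has $K=0$ and $X_i<1$.*

*Proof.* By McNaughton's theorem [18], $\min(1,\max(0,\lambda))$ is expressible by $\top,\sqcap,\sqcup,\neg$ for every affine function $\lambda$ with integer coefficients. The same holds for binary minimum and maximum. Hence every positive Boolean combination of non-strict integer linear inequalities between values of concept names is equivalent to "$D$ has value 1" for some concept $D$. We may therefore use such *constraints* as axioms, either at $a$ or at all elements. We do so from now on.

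Eliminate negation from $I$ and $P$, using that $\neg(\lambda\ge0)$ is equivalent to $-\lambda-1\ge0$ over the integers. Then replace each inequality
$$\textstyle\sum_i c_ix_i+cm+c'\ge0\qquad\text{by}\qquad\sum_i c_iX_i+c+c'E\ge0,$$
where $E$ is a new concept name and $X_i^j$ stands for the variable $x_i^j$. If $E=\frac1m$, the resulting constraints $\hat I,\hat P$ express $I,P$ for register contents divided by $m$.

The *basic* concept names are $E,K,Z,F_1,\dots,F_4,X_1,\dots,X_\ell$. For each basic name $Y$ and $0\le j\le b$, we use a further name $Y^j$ and the axioms
$$\top\sqsubseteq\exists r_j.\top,\qquad Y^j\sqsubseteq\forall r_j.Y,\qquad\neg Y^j\sqsubseteq\forall r_j.\neg Y.\tag{1}$$
At all elements, we impose
$$E^0=\dots=E^b=E,\tag{2}$$
$$(F_1^0,F_2^0,F_3^0,F_4^0)=(\max(F_4-F_3,0),\ F_3,\ F_2-F_1,\ F_1),\tag{3}$$
$$Y^0=Y-E\ \text{ or }\ Y^0=Y=0,\quad\text{for each }Y\in\{Z,X_1,\dots,X_\ell\},\tag{4}$$
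$$K=0\ \text{ or }\ (K^1=\dots=K^b=1\text{ and }\hat P).\tag{5}$$
At $a$, we impose
$$K=Z=F_2=F_4=1,\qquad F_3=F_1+E,\qquad\hat I.\tag{6}$$

**Part 1.** By (1) and the finiteness of the chain, every element $x$ has an $r_j$-successor of degree 1. Each basic name $Y$ has the value $Y^j(x)$ there. Fix such successors, and let $\eta=E(a)$. By (2), $E=\eta$ at all elements reached from $a$ in this way.

Suppose that $\eta=0$, and consider the $r_0$-path $a=x_0,x_1,\dots$. By (6), we have $(F_1,F_2)=(F_3,F_4)$ at $x_0$. Since (3) implies $F_1\le F_2$, it preserves this equality. Hence the numbers $u_i=F_2(x_i)$ satisfy
$$u_0=1,\qquad u_{i+1}=F_1(x_i),\qquad u_i=u_{i+1}+u_{i+2}.$$
They form a non-increasing sequence in a finite chain, so they are eventually constant. By the recurrence, this constant is 0. Applying the recurrence backwards gives $u_0=0$, a contradiction.

Thus $\eta>0$. By (4), $Z$ and the $X_i$ decrease by $\eta$ along $r_0$-paths until they are exactly 0. They are therefore integer multiples of $\eta$ at all elements reached from $a$. From $Z(a)=1$ we get $\eta=\frac1m$ for an integer $m$, and $\eta\in\text{Ł}_n$ gives $m\mid n$. Define $h$ by following the chosen successors for $r_1,\dots,r_b$, and put $\rho_i(v)=mX_i(h(v))$. By (5) and (6), $\rho$ is an $m$-run with the required properties.

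**Part 2.** Let $\gamma=(\sqrt5-1)/2$, so that $1/\gamma=1+\gamma$. Put $E=\frac1m$ everywhere. Define $K$ as in the statement, and let $X_i=\rho_i/m$ on $\{1,\dots,b\}^*$. At $\varepsilon$, put $Z=1$ and
$$(F_1,F_2,F_3,F_4)=\Big(\tfrac{\lfloor\gamma m\rfloor}m,\ 1,\ \tfrac{\lfloor\gamma m\rfloor+1}m,\ 1\Big).$$
At a node $v0$, the values of $Z$, the $X_i$, and the $F_i$ are obtained from those at $v$ by (3) and (4). All remaining values of basic names are 0. Finally, put $Y^j(v)=Y(vj)$.

We only need to check that (3) never produces a negative value. This follows from the invariant
$$F_1\le\gamma F_2\quad\text{and}\quad F_3\ge\gamma F_4.$$
It holds at $\varepsilon$ and for the zero tuple. It is preserved by (3), because it implies $F_4-F_3\le\gamma F_3$ and $F_2-F_1\ge\gamma F_1$. All axioms now hold by construction. ∎

### 4.2 Characterizing the Profiles

**Theorem 9.** *For a function $f$ from the positive integers to the rationals, the following are equivalent.*

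1. *$f$ is the profile of a fuzzy CQ over an $\mathcal{SRIQ}$ ontology.*
2. *$f$ is the profile of a single atom $A(a)$ over an ungraded $\mathcal{ALC}$ ontology that is consistent over every $\text{Ł}_n$.*
3. *$f(n)\in\text{Ł}_n$ for all $n$, $f(n)\le f(m)$ whenever $m\mid n$, and $f$ is computable in time $n^{O(1)}$.*

*Proof.* Clearly 2 implies 1. By Proposition 2 and Theorem 5, 1 implies 3.

Assume 3. Take a deterministic one-tape machine that runs in polynomial time and accepts $1^j0^{m-j}$ iff $j=mf(m)$. We let halting configurations repeat forever, and let acceptance be signalled by a fixed content of cell 0. Choose a constant $c$ such that $L=(m+1)^c$ exceeds the time and space used, for all $m\ge1$.

In the $L\times L$ computation table, an entry consists of a tape symbol and possibly a state. Each entry in a row $t>0$ is a fixed function of the three adjacent entries in row $t-1$, with a border symbol standing for entries outside the table.

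We define a register system with branching 3. Its first register holds a number $j$ that never changes. Every node also holds a *claim* $(t,p,\sigma)$, meaning that entry $(t,p)$ of the table for the input $1^j0^{m-j}$ is $\sigma$. Here $t$ and $p$ have $c$ digits in base $m+1$, and $\sigma$ is kept in the finite control. We require the following.

- The root claims that entry $(L-1,0)$ signals acceptance.
- If $t>0$, the children make claims about the three adjacent entries of row $t-1$, and these must yield $\sigma$. For an entry outside the table, the border symbol is used, and the corresponding child copies the middle child.
- If $t=0$, the claim must agree with the initial configuration, and the children copy it. This is checked by comparing $p$ with $0$, $j$, and $m$.

By induction on $t$, a claim can be continued to an infinite tree iff it is true. Hence an $m$-run with first register $j$ exists iff $j=mf(m)$.

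By Lemma 8(1), every model over $\text{Ł}_n$ has $X_1(a)=f(m)\ge f(n)$ for some $m\mid n$. By Lemma 8(2) with $m=n$, some model has $X_1(a)=f(n)$. So the profile of $X_1(a)$ is $f$. ∎

**Example 10.** There are ungraded $\mathcal{ALC}$ ontologies that entail $A(a)$ over $\text{Ł}_n$ with best degree exactly $1/n$, or exactly $\varphi(n)/n$, where $\varphi$ is Euler's function. Another one gives degree 1 if $n$ is squarefree and degree 0 otherwise. In particular, answers need not converge as the chain grows.

**Corollary 11.** *The sets $\{n\mid\mathcal O\text{ is consistent over }\text{Ł}_n\}$, for $\mathcal O$ in $\mathcal{SRIQ}$, are exactly the sets that are closed under multiples and decidable in time $n^{O(1)}$. Ungraded $\mathcal{ALC}$ ontologies suffice to obtain all of them.*

*Proof.* An ontology is consistent iff it does not entail $B(a)\ge1$ for a fresh name $B$. Thus the conditions are necessary, by Proposition 2 and Theorem 5. Conversely, apply Theorem 9 to the function that is 0 on the given set and 1 elsewhere, and add the assertion $(\neg A)(a)$. ∎

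## 5 Spectra of Threshold Conjunctive Queries

The procedure of Section 3 stores downward closed subsets of $\mathscr C^k$. We now show that its cost is unavoidable. The idea is to address tape cells by $k$-tuples with a fixed sum. These tuples form an antichain, so $k$ inequalities suffice to test two addresses for equality.

Fix $k\ge2$ and a divisor-closed set $S$ that is decidable in time $2^{O(n^{k-1})}$. Put $\kappa=k-1$ and, for $m\ge1$,
$$H=\lfloor m/2\rfloor,\qquad D=\lfloor m/(2\kappa)\rfloor,\qquad L=(D+1)^\kappa.$$
Then $\kappa D\le H$ and $m^\kappa<(2\kappa)^\kappa L$. The *address* of a position $p\in\{0,\dots,L-1\}$ is $(a_1,\dots,a_k)$, where $a_1,\dots,a_\kappa$ are the digits of $p$ in base $D+1$ and $a_k=H-a_1-\dots-a_\kappa$. All components lie between 0 and $H$, and their sum is $H$.

### 5.1 Encoding Computations

For $s(m)\ge\log m$, deterministic time $2^{O(s)}$ equals alternating space $O(s)$ [10]. Hence there is an alternating machine $\mathbf T$ with the following behaviour. Started on a blank tape of exactly $L$ cells, in a state that records $m-2\kappa D$, it accepts iff $m\notin S$. Indeed, $\mathbf T$ can recover $m$ from $L$ and this remainder, and a sufficiently large alphabet absorbs the constant factor in the space bound.

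We may assume that all computation paths halt, that every configuration has two successors, and that halting configurations are their own successors. Configurations are words of length $L$ over a finite alphabet $\Gamma$. The two successors are given by local rules $\delta_1,\delta_2$, which read three adjacent symbols, with a border symbol at the ends. Then $\mathbf T$ accepts iff there is an infinite tree of non-rejecting configurations that starts with the initial one, and continues with both successors at universal states and with at least one successor otherwise.

We describe a register system $\mathbf M$ with branching 3 whose runs are trees of *blocks*. A block is a path along first children. It consists of an opening node, one *cell node* for each position $0,\dots,L-1$, and a closing node. Each block has a *mode* $i\in\{0,1,2\}$ and carries an *old word* and a *new word* in $\Gamma^L$. We require the following.

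- A cell node stores the address $(a_1,\dots,a_k)$ of its position $p$, and the numbers $H-a_j$. Its control holds the old symbols at $p-1,p,p+1$ and the new symbol at $p$. Consecutive cell nodes agree on the old symbols that they share.
- The root opens a block of mode 0, in which both words are the initial configuration. In mode $i\in\{1,2\}$, the new symbol is obtained from the three old symbols by $\delta_i$.
- The control carries the first machine state occurring in the new word to the closing node. This state must exist and must not be rejecting.
- The second and third children of a closing node open new blocks. Their modes are 1 and 2 if the state is universal, and arbitrary elements of $\{1,2\}$ otherwise.
- All other children are *idle*, as are all children of idle nodes.

Linear inequalities determine $H$ and $D$ from $m$, so these conditions define a register system.

In $\mathcal O_{\mathbf M}$, let $A_j$ and $B_j$ be the concept names of the registers holding $a_j$ and $H-a_j$. We also include registers with values in $\{0,m\}$, whose concept names are $\mathsf{Cell}$, $\mathsf{Old}_\sigma$, and $\mathsf{New}_\sigma$ for $\sigma\in\Gamma$. They indicate the cell nodes and their old and new symbols, and are 0 at all other nodes of a run.

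Call a run *coherent* if the old word of every non-initial block equals the new word of its parent block. By construction,
$$\text{a coherent $m$-run exists}\iff m\notin S.\tag{7}$$

### 5.2 Comparing Configurations

Coherence will be enforced by the query. Let $\mathcal O$ extend $\mathcal O_{\mathbf M}$ by new roles $t,t_0,c,p_0,\dots,p_k,s_0,\dots,s_k$, where $t$ and $t_0$ are transitive, and by the inclusions
$$r_1\sqsubseteq t_0,\quad r_2\sqsubseteq c,\quad r_3\sqsubseteq c,\quad t_0\sqsubseteq t,\quad c\sqsubseteq t,\quad p_j\sqsubseteq t,\quad s_j\sqsubseteq t\quad(0\le j\le k).$$
Take new concept names $M_\tau$ for $\tau\in\Gamma$, and let $M_{\ne\sigma}$ be the conjunction of all $M_\tau$ with $\tau\ne\sigma$. For $1\le j\le k$ and $\sigma\in\Gamma$, add
$$K\sqcap\mathsf{Cell}\sqcap\neg A_j\sqsubseteq\exists p_j^-.\top,\qquad K\sqcap\mathsf{Cell}\sqcap\neg B_j\sqsubseteq\exists s_j.\top,\tag{8}$$
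$$K\sqcap\mathsf{New}_\sigma\sqsubseteq\exists p_0^-.(M_{\ne\sigma}\sqcap\exists p_0^-.\top),\qquad K\sqcap\mathsf{Old}_\sigma\sqsubseteq\exists s_0.(M_{\ne\sigma}\sqcap\exists s_0.\top).\tag{9}$$
This is an ungraded $\mathcal{SHI}$ ontology. The query $q$ consists of three parts, in which omitted thresholds are 1.

- **(Q1)** $\mathsf{Cell}(x),\ t_0(x,z),\ c(z,z'),\ t_0(z',y),\ \mathsf{Cell}(y)$.
- **(Q2)** $p_j(x_j,x)\ge\frac12,\ \ t(x_j,y_j)\ge\frac12,\ \ s_j(y,y_j)\ge\frac12$, for $1\le j\le k$.
- **(Q3)** $p_0(x'',x'),\ p_0(x',x),\ s_0(y,y'),\ s_0(y',y'')$, together with $t(x'',z_\tau),\ M_\tau(z_\tau),\ t(z_\tau,y'')$ for all $\tau\in\Gamma$.

Only $t$ and $t_0$ are non-simple, so $q$ has rank $k$. Informally, (Q1) selects cells in consecutive blocks, (Q2) says that their addresses agree, and (Q3) says that the new symbol of $x$ differs from the old symbol of $y$.

**Lemma 12.** *The spectrum of $q$ over $\mathcal O$ is $S$.*

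*Proof.* **From a countermodel to a computation.** Suppose that a model over $\text{Ł}_n$ has no match. Take $m\mid n$, $\rho$, and $h$ from Lemma 8(1). We show that $\rho$ is coherent. Then $m\notin S$ by (7), and so $n\notin S$ because $S$ is divisor-closed.

If $\rho$ is not coherent, then some block has a new symbol $\sigma$ at a position where a child block has an old symbol $\sigma'\ne\sigma$. Let $(a_1,\dots,a_k)$ be the address of this position. Map $x,y$ to the $h$-images of the two cell nodes, and $z,z'$ to the images of the closing and opening nodes between them. Then (Q1) holds, and $t(x,y)=1$.

By (8), there are $x_j,y_j$ with
$$p_j(x_j,x)\ge1-\tfrac{a_j}m,\qquad s_j(y,y_j)\ge1-\tfrac{H-a_j}m.$$
Transitivity gives $t(x_j,y_j)\ge1-\frac Hm$. All three bounds are at least $\frac12$, so (Q2) holds.

Choose $x',x'',y',y''$ as witnesses for (9). Put $z_\tau=x'$ for $\tau\ne\sigma$, and $z_\sigma=y'$. Since $\sigma\ne\sigma'$, we have $M_\sigma(y')=1$, and (Q3) holds. We have found a match, which is a contradiction.

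**From a computation to a countermodel.** Let $n\notin S$, put $m=n$, and take a coherent $m$-run $\rho$. We extend the model $\mathcal I_\rho$ of Lemma 8(2). Each cell node, with address $(a_1,\dots,a_k)$, new symbol $\sigma$, and old symbol $\sigma'$, receives the following fresh elements of its own:

- for $1\le j\le k$, a $p_j$-predecessor of degree $1-a_j/m$ and an $s_j$-successor of degree $1-(H-a_j)/m$;
- an incoming path of two $p_0$-edges of degree 1, whose middle element has $M_\tau=1$ for all $\tau\ne\sigma$;
- an outgoing path of two $s_0$-edges of degree 1, whose middle element has $M_\tau=1$ for all $\tau\ne\sigma'$.

We add one more fresh element, the *sink*. Every fresh element, including the sink, gets $r_0$-, …, $r_3$-edges of degree 1 to the sink. All unspecified values are 0. Finally, we give $c,t_0,t$ the least values allowed by the role axioms.

At fresh elements, all concept names of $\mathcal O_{\mathbf M}$ are 0, which satisfies (1)–(5). Axioms (8) and (9) hold at cell nodes by construction, and their left sides are 0 elsewhere. We thus have a model of $\mathcal O$. In it, $t(u,v)$ is the maximum product along a nonempty directed path from $u$ to $v$ whose edges belong to $r_1,r_2,r_3$, the $p_j$, or the $s_j$.

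Suppose that $q$ has a match. Only cell nodes satisfy $\mathsf{Cell}$ to degree 1. By (Q1), $x$ and $y$ are cell nodes, and the tree path from $x$ to $y$ contains exactly one $r_2$- or $r_3$-edge. This path contains no idle node, because $y$ is not idle. Hence the block of $y$ is a child of the block of $x$.

Let $\vec a$ and $\vec a'$ be the addresses of $x$ and $y$. By (Q2), $x_j$ and $y_j$ are the corresponding fresh elements attached to $x$ and $y$. The only directed path from $x_j$ to $y_j$ enters the tree at $x$ and leaves it at $y$. Therefore
$$\tfrac12\le t(x_j,y_j)=\max\Big(0,\ 1-\frac{a_j+H-a_j'}m\Big).$$
The integer $a_j+H-a_j'$ is thus at most $\lfloor m/2\rfloor=H$, that is, $a_j\le a_j'$. This holds for all $j$, and both addresses have sum $H$. Hence $\vec a=\vec a'$.

By coherence, the new symbol of $x$ and the old symbol of $y$ are the same symbol $\tau$. By (Q3), $z_\tau$ lies on the unique directed path from $x''$ to $y''$. This path consists of $x'',x'$, nodes of the tree, and $y',y''$. But $M_\tau$ is 0 at all of them, a contradiction. So $q$ is not entailed over $\text{Ł}_n$. ∎

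### 5.3 Characterizing the Spectra

**Theorem 13.** *For $k\ge0$ and a set $S$ of positive integers, the following are equivalent.*

1. *$S$ is the spectrum of a threshold CQ of rank at most $k$ over an $\mathcal{SRIQ}$ ontology.*
2. *$S$ is the spectrum of a threshold CQ of rank at most $k$, with thresholds in $\{\frac12,1\}$, over an ungraded $\mathcal{SHI}$ ontology.*
3. *$S$ is closed under divisors, and is decidable in time $n^{O(1)}$ if $k\le1$, or in time $2^{O(n^{k-1})}$ if $k\ge2$.*

*Proof.* Again 2 implies 1, and 1 implies 3 by Proposition 2 and Theorem 5. Assume 3. For $k\ge2$, use Lemma 12. For $k\le1$, apply Theorem 9 to the characteristic function of $S$, and take the query $A(a)\ge1$. ∎

**Corollary 14.** *For every $k\ge2$, there are an ungraded $\mathcal{SHI}$ ontology and a threshold CQ of rank $k$ such that every deterministic Turing machine deciding entailment over $\text{Ł}_n$ takes more than $2^{n^{k-1}}$ steps for infinitely many $n$. Over no $\mathcal{SRIQ}$ ontology is this spectrum obtained from a threshold CQ of smaller rank, or from a fuzzy CQ with a fixed rational lower bound.*

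*Proof.* Let $\pi_i$ be the $i$-th prime, and let $\nu(i)$ be the exponent of 2 in $i$. Let $S$ contain 1 and each $\pi_i$ that machine number $\nu(i)$, in a standard enumeration, does not accept in unary within $2^{\pi_i^{k-1}}$ steps.

This set is divisor-closed, and universal simulation decides it in time $2^{O(n^{k-1})}$. By Theorem 13, it is a spectrum of rank at most $k$. If machine number $e$ decides $S$, it must exceed the time bound on each of the infinitely many $\pi_i$ with $\nu(i)=e$. The last statement, and with it the fact that the rank is exactly $k$, follows from Theorem 5. ∎

## 6 Related Work

The closest work is [4], from which we take the semantics and both query languages. Its reduction builds on earlier crispifications [2, 20] and also covers nominals, which we do not treat. It gives combined complexity bounds and observes that data complexity is unchanged. It gives no lower bounds in the size of the chain alone. Other results concern a fixed finite chain [7] or lightweight ontologies [19].

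The tree automata of [5] decide standard reasoning problems over finite lattices. Their states are essentially tuples of truth values, so a polynomial dependence on the lattice is implicit there for those problems. It is noted in [4] that this technique does not easily extend to CQs. Theorem 5 provides such an extension for fixed ontologies and queries. It combines forest models, as used for classical queries [8], with automata for role inclusions [14], which have a weighted version for Gödel semantics [6]. Optimizing weights along the run of a tree automaton for a monadic second-order property is the method of [1, 11].

Transferring degrees along roles, as in (1), is familiar from undecidability proofs for fuzzy DLs [3, 9]. Vidal [22] proves undecidability of global consequence for a large family of many-valued modal logics. These results concern decision problems in which the theory is the input, and do not describe the sets of chains that a single theory can define. The use of a query to compare consecutive configurations of an alternating machine comes from [13, 16]. There, the query grows with the length of the addresses. In Section 5 it is fixed, and the addresses are carried by truth degrees.

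The term *spectrum* comes from Scholz's problem on the cardinalities of finite models, surveyed in [12]. Jones and Selman [15] characterized those sets by nondeterministic exponential time. Our theorems are of the same kind, with the size of the chain in place of the size of the domain. Manière and Przybyłko [17] study a different notion of spectrum for classical DLs, namely the set of possible values of a counting query.

## 7 Conclusions and Future Work

We have described all ways in which the answer to a fuzzy or threshold CQ over an $\mathcal{SRIQ}$ ontology, as defined in Section 2.2, can depend on the length of the Łukasiewicz chain. Apart from the requirement that degrees lie in the chain, the only restrictions are monotonicity under divisibility and a time bound. This bound is polynomial for fuzzy CQs, and is determined by the rank for threshold CQs.

The constants in Theorem 5 come from a translation of logic into automata and may be very large, so we make no claim about combined complexity or practical performance. Two questions about other languages remain. Our exponential lower bounds use inverse roles in (8) and (9), and we do not know whether they hold for $\mathcal{SH}$. Moreover, nominals together with inverse roles and counting destroy the forest models of Lemma 4, and the profiles of $\mathcal{SROIQ}$ remain to be determined.

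## Appendix

### A Proof of Lemma 3

Regular expressions denote fuzzy relations, with sum read as pointwise maximum and concatenation as max-$\otimes$ composition. Composition distributes over arbitrary maxima, and each $[d]$ commutes with every relation. Reversing an expression and inverting its role letters gives an expression for the converse relation.

We define an expression $E_r$ for each role name $r$ by induction along $\prec$. We obtain $E_{r^-}$ by reversal, and write $E_w$ for the concatenation of the expressions of the roles in $w$.

If $r^-\sqsubseteq r$ is an axiom, we first add the mirror image of every other inclusion for $r$. It is obtained by reversing the left side, inverting its roles, and writing $r$ for $r^-$. These inclusions follow from symmetry. Now form the following sums.

- $B$ is the sum of the letter $r$, of the letter $r^-$ if $r$ is symmetric, and of $[d]E_w$ for all inclusions $\langle w\sqsubseteq r\ge d\rangle$.
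- $V$ is the sum of $[d]E_w$ for all $\langle wr\sqsubseteq r\ge d\rangle$.
- $W$ is the sum of $[d]E_w$ for all $\langle rw\sqsubseteq r\ge d\rangle$.
- $T$ is the sum of $[d]$ for all $\langle rr\sqsubseteq r\ge d\rangle$.

Here $w$ ranges over nonempty words of roles preceding $r$. Put
$$E_r=V^*BW^*\,(T\,V^*BW^*)^*.$$
As relations, $B$, $VE_r$, $E_rW$, and $E_rTE_r$ all lie below $E_r$. In the symmetric case, taking converses fixes $B$ and $T$ and exchanges $V$ and $W$, so $E_r$ is symmetric. Thus the $E_r$ form a role assignment above $e$ that satisfies all role inclusions.

Conversely, let $e'\ge e$ satisfy the inclusions. By induction, $E_s\le e'_s$ for all $s\prec r$. Hence $B$, $Ve'_r$, $e'_rW$, and $e'_rTe'_r$ lie below $e'_r$, and therefore so does $E_r$. This shows $E_r=\bar e_r$. We take for $\mathbf A_r$ an automaton for $E_r$ with one initial state and no empty transitions. ∎

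### B Proof of Lemma 4

**Part 1.** Consider the role assignment that equals $e$ on simple roles and is constantly 1 on the others. It satisfies all role inclusions, because an inclusion for a simple role has a single simple role on its left side and holds by (G2). Hence $\bar e_r=e_r$ for simple $r$.

We show by induction that every $C\in\mathsf{sub}$ has its labelled values in $\mathcal I_F$. For propositional constructors, number restrictions, and Self, this follows from (G1), since the roles involved are simple. The value of $\exists r.C$ is at least its label by (G1) and $\bar e\ge e$, and at most its label by (G3). Dually, the value of $\forall r.C$ is at most its label by (G1) and $\bar e\ge e$, and at least its label by (G3) and residuation.

The role inclusions hold by the definition of $\bar e$, and the upper bounds in role assertions hold by (G3). All other axioms hold by (G2). Indeed, concept values and simple roles are unchanged, while reflexivity and lower bounds in role assertions survive the passage from $e$ to $\bar e$.

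**Part 2.** Since the chain is finite, all maxima and minima in the semantics are attained. For each element $u$ of $\mathcal I$, choose a set $W(u)$ of elements at which they are attained at $u$, for all concepts in $\mathsf{sub}$. This takes one element for each existential or value restriction, and at most $j$ elements for ${\ge}j\,r.C$. Let $\beta$ be a constant that bounds both the size of these sets and the number of individual names.

We construct $F$ and a map $g$ into $\mathcal I$ from the top down. Create one root for each element named by an individual, and map it to that element. At a node $x$, create one child for each element of $W(g(x))$ that is not the image of a neighbour of $x$ already present, including $x$ itself. Map the child to that element. Then $g$ is injective on each $N(x)$, and $g(N(x))\supseteq W(g(x))$.

Put $C(x)=C^{\mathcal I}(g(x))$, and $e_r(x,y)=r^{\mathcal I}(g(x),g(y))$ for $y\in N(x)$. The two properties of $g$ give (G1). Condition (G2) is inherited from $\mathcal I$, since each node is its own neighbour and all roots are neighbours.

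The role assignment $(x,y)\mapsto r^{\mathcal I}(g(x),g(y))$ on all of $F\times F$ lies above $e$ and satisfies all role inclusions. It therefore lies above $\bar e$. This yields (G3), and shows that $g$ is the required map. ∎

## References

1. Arnborg, S., Lagergren, J., Seese, D.: Easy problems for tree-decomposable graphs. J. Algorithms 12 (1991)
2. Bobillo, F., Straccia, U.: Reasoning with the finitely many-valued Łukasiewicz fuzzy description logic SROIQ. Inf. Sci. 181 (2011)
3. Borgwardt, S., Distel, F., Peñaloza, R.: The limits of decidability in fuzzy description logics with general concept inclusions. Artif. Intell. 218 (2015)
4. Borgwardt, S., Mailis, T., Peñaloza, R., Turhan, A.-Y.: Answering fuzzy conjunctive queries over finitely valued fuzzy ontologies. J. Data Semantics 5 (2016). arXiv:1508.02626
5. Borgwardt, S., Peñaloza, R.: The complexity of lattice-based fuzzy description logics. J. Data Semantics 2 (2013)
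6. Borgwardt, S., Peñaloza, R.: Reasoning in expressive description logics under infinitely valued Gödel semantics. In: Proc. FroCoS (2015)
7. Bou, F., Cerami, M., Esteva, F.: Finite-valued Łukasiewicz modal logic is PSPACE-complete. In: Proc. IJCAI (2011)
8. Calvanese, D., Eiter, T., Ortiz, M.: Regular path queries in expressive description logics with nominals. In: Proc. IJCAI (2009)
9. Cerami, M., Straccia, U.: On the undecidability of fuzzy description logics with GCIs with Łukasiewicz t-norm. arXiv:1107.4212 (2011)
10. Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM 28 (1981)
11. Courcelle, B., Mosbah, M.: Monadic second-order evaluations on tree-decomposable graphs. Theor. Comput. Sci. 109 (1993)
12. Durand, A., Jones, N.D., Makowsky, J.A., More, M.: Fifty years of the spectrum problem: survey and new results. Bull. Symb. Logic 18 (2012)
13. Eiter, T., Lutz, C., Ortiz, M., Šimkus, M.: Query answering in description logics with transitive roles. In: Proc. IJCAI (2009)
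14. Horrocks, I., Kutz, O., Sattler, U.: The even more irresistible SROIQ. In: Proc. KR (2006)
15. Jones, N.D., Selman, A.L.: Turing machines and the spectra of first-order formulas. J. Symb. Logic 39 (1974)
16. Lutz, C.: The complexity of conjunctive query answering in expressive description logics. In: Proc. IJCAR (2008)
17. Manière, Q., Przybyłko, M.: Spectra of cardinality queries over description logic knowledge bases. In: Proc. AAAI (2025). arXiv:2412.12929
18. McNaughton, R.: A theorem about infinite-valued sentential logic. J. Symb. Logic 16 (1951)
19. Pasi, G., Peñaloza, R.: Answering fuzzy queries over fuzzy DL-Lite ontologies. arXiv:2111.11779 (2021)
20. Straccia, U.: Transforming fuzzy description logics into classical description logics. In: Proc. JELIA (2004)
21. Thatcher, J.W., Wright, J.B.: Generalized finite automata theory with an application to a decision problem of second-order logic. Math. Syst. Theory 2 (1968)
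22. Vidal, A.: Undecidability and non-axiomatizability of modal many-valued logics. J. Symb. Logic 87 (2022)
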